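# Subdifferential Calculus without Qualification Conditions for Convex Integrals of the Gradient on Convex Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider functionals $\int_\Omega F(\nabla u)$, where $u$ is a scalar function with zero boundary data, $\Omega$ is a bounded convex domain, and $F:\mathbb R^n\to[0,+\infty]$ is any lower semicontinuous convex function with $F(0)=0$. On $L^p(\Omega)$, $2\le p<\infty$, their natural extensions obey the exact addition and chain rules at every point. No qualification, growth, smoothness or ellipticity condition is needed. In particular, every subgradient is minus the divergence of a flux in the dual space $L^q$. In dimension $n\ge2$ the addition rule fails for $1\le p<2$, and it fails on every bounded nonconvex domain which is the interior of its closure. As an application we obtain Kuhn–Tucker multipliers in $L^q$ for finitely many convex gradient constraints which hold strictly at the origin and define a bounded set.

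**Key Words.** Convex analysis, Addition rule, Chain rule, Calderón–Zygmund estimates, Plastic multipliers.

**AMS Classification.** Primary 49J52, Secondary 49N15, 35J62.

## Introduction

The addition and chain rules of convex analysis are classically proved under qualification conditions on the domains of the functionals [3], [27]. Without such conditions there are limiting formulas [22], and there are dual criteria for exactness [11].

Romano [29] observed that the classical conditions exclude many cases in which the rules are true. He characterized their validity at a given point, up to a closure. He also proved a product rule for the composition of a monotone convex function with a convex functional, with a view to the multipliers of plasticity. His criteria must be checked *a posteriori*, at a point which is usually the unknown of the problem.

It is therefore natural to look for a large class of functionals, including those of mechanics, on which the exact rules always hold. We study integrals of convex functions of the gradient. For them each rule is a regularity statement.

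The addition rule says that, if a sum of divergence-form operators applied to $u$ lies in $L^q$, then so does each term. This is known for particular pairs, such as an elliptic operator with the constraint $|\nabla u|\le1$ [9], or the Dirichlet integral with the total variation when $q=2$ [7]. Second-order $L^2$ estimates for nonlinear operators are available when the ratio of the eigenvalues of $\nabla^2F$ is bounded, locally in [21] and on convex domains in [2], [14], where $F$ is a function of a norm. Related computations for integrands of linear growth appear in [24]. Below the exponent two, the Laplacian on convex domains is treated in [1], and fractional differentiability of nonlinear fluxes in [4].

The chain rule says that the Euler–Lagrange inclusion holds with a flux which is a function. Without upper growth conditions this is known for broad classes of finite integrands [15], [23]; for extended-valued integrands [23] gives a variational inequality. In elastoplastic torsion, multipliers were found as functions for constant loads in [8] and as measures in [13]. Their summability has been studied through transport densities [5], [16], [17].

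This paper makes three contributions. Throughout, the unknown is scalar, the boundary data vanish, and the integrands depend on the gradient only.

The first is that, on a bounded convex domain, both rules hold for all nonnegative lower semicontinuous convex integrands vanishing at the origin, with subgradients in $L^q$, $1<q\le2$ (Theorems 3.4 and 3.5). The accompanying estimates depend neither on the integrands nor on their number. They come from an inequality of Calderón–Zygmund type which contains no ellipticity constant (Theorem 3.3). To our knowledge these results are new in this generality even for $q=2$.

The second is that, for the addition rule, neither the range of exponents nor the convexity of the domain can be relaxed (Theorems 3.6 and 3.7).

The third is a product rule in function space, with an $L^q$ multiplier for each yield mode in problems with gradient constraints (Theorem 3.9).

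Several ingredients are borrowed. The interior identity in Lemma 3.2 is classical [20], and the barriers in Lemma 3.1 are modelled on $P$-functions [26]. The $L^1$ argument in Theorem 3.3 is of Brezis–Strauss type [10]. The idea of replacing the Calderón–Zygmund decomposition by an obstacle problem was used for linear Riesz transforms in [25].

## 1. Variational Integrals and Subdifferentials

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded connected open set of diameter $d$. Functions on $\Omega$ are extended by zero. For $1\le p<\infty$ and $1/p+1/q=1$, the spaces $L^p(\Omega)$ and $L^q(\Omega)$ are paired by $\langle f,u\rangle=\int fu$. Subdifferentials and conjugates of functionals refer to this duality.

An **integrand** is a lower semicontinuous (l.s.c.) convex function $F:\mathbb R^n\to[0,+\infty]$ with $F(0)=0$. Any l.s.c. convex function which is subdifferentiable at the origin takes this form after subtraction of an affine function. The conjugate $F^*$ is again an integrand.

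Let $\rho_\delta$ be a standard even mollifier supported in the ball of radius $\delta$. We set

$$I_F(u)=\sup_{\delta>0}\int_{\mathbb R^n}F(\nabla(\rho_\delta*u)),\qquad u\in L^p(\Omega).\tag{1.1}$$

This definition incorporates the boundary condition. For $F=|\xi|^2$ it gives the Dirichlet integral on $H^1_0$ when $\Omega$ is convex. For $F=|\xi|$ it gives the total variation, including the jump at the boundary.

**Lemma 1.1.** *The functional $I_F$ is convex and l.s.c., and $I_{F+G}=I_F+I_G$. If $u\in W^{1,1}_0(\Omega)$, then $I_F(u)=\int_\Omega F(\nabla u)$.*

*If $\Omega$ is convex, every $u\in L^p$ is the limit in $L^p$ of functions $\varphi_k\in C_c^\infty(\Omega)$ with $I_F(\varphi_k)\le I_F(u)$. If also $u\in W_0^{1,1}$, then $\nabla\varphi_k\to\nabla u$ in $L^1$.*

*Proof.* Let $J_\delta(u)$ be the integral in (1.1). It is convex in $u$, and l.s.c. by Fatou's lemma. Jensen's inequality gives

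$$\int F(\nabla(\rho_\varepsilon*\rho_\delta*u))\le J_\delta(u).$$

Hence $J_\varepsilon(u)\le\liminf_{\delta\to0}J_\delta(u)$. The supremum in (1.1) is thus a limit, and additivity follows. The formula on $W^{1,1}_0$ follows from the inequalities of Jensen and Fatou.

For the last statements, assume $0\in\Omega$ and take $\varphi_k(x)=\theta_k(\rho_{\delta_k}*u)(x/\theta_k)$, with $\theta_k\uparrow1$ and $\delta_k\to0$ sufficiently fast. □

A **flux** is a field $\sigma\in L^q(\Omega;\mathbb R^n)$ whose distributional divergence in $\Omega$ belongs to $L^q(\Omega)$.

**Lemma 1.2.** *Let $\Omega$ be convex. For every $u\in L^p$ and every flux $\sigma$,*

$$\langle-\operatorname{div}\sigma,u\rangle\le I_F(u)+\int_\Omega F^*(\sigma).\tag{1.2}$$

*Let $\Sigma_F(u)$ be the set of fluxes giving equality. Then $-\operatorname{div}\Sigma_F(u)\subseteq\partial I_F(u)$.*

*If $u\in W_0^{1,1}$, every $\sigma\in\Sigma_F(u)$ satisfies $\sigma\in\partial F(\nabla u)$ a.e. If $u\in W_0^{1,p}$, this property characterizes $\Sigma_F(u)$ among fluxes.*

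*Proof.* For $u\in C_c^\infty$, (1.2) is the integral of Young's inequality. Lemma 1.1 extends it to $L^p$, and the inclusion follows.

Suppose equality holds and $u\in W_0^{1,1}$. The nonnegative functions

$$F(\nabla\varphi_k)+F^*(\sigma)-\sigma\cdot\nabla\varphi_k$$

then have integrals tending to zero. Fatou's lemma, along a subsequence, gives $F(\nabla u)+F^*(\sigma)=\sigma\cdot\nabla u$ a.e. For $u\in W_0^{1,p}$ the converse follows by integration by parts. □

## 2. Classical Results

**Theorem 2.1** (Additivity [3]). *Let $\Phi_1,\Phi_2$ be proper l.s.c. convex functionals on a Banach space. If the cone generated by $\operatorname{dom}\Phi_1-\operatorname{dom}\Phi_2$ is a closed subspace, then $\partial(\Phi_1+\Phi_2)=\partial\Phi_1+\partial\Phi_2$.*

This theorem misses the usual variational integrals. Suppose $F_1,F_2$ are finite near the origin and grow at least linearly. The cone associated with $I_{F_1},I_{F_2}$ contains $C_c^\infty$ and is contained in $BV$, so it is dense in $L^p$ and not closed.

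We shall use the following finite-dimensional product rule; see [30, Theorem 2.8.10] and compare [29, Theorem 3.7].

**Theorem 2.2** (Product Rule). *Let $k:\mathbb R^n\to\mathbb R$ be convex. Let $m:\mathbb R\to\mathbb R\cup\{+\infty\}$ be nondecreasing, l.s.c. and convex, and finite and continuous at $k(0)$. Wherever $m\circ k$ is finite,*

$$\partial(m\circ k)(\xi)=\partial m(k(\xi))\,\partial k(\xi).$$

An integrand is **regular** if it is $C^\infty$ and $cI\le\nabla^2F\le CI$ for some $c,C>0$. In this case we write $Lu=-\operatorname{div}\nabla F(\nabla u)$.

**Theorem 2.3** (Dirichlet Problem [18, Section 8.3], [19, Chapter 15]). *Let $F$ be regular and let $U$ be a bounded smooth domain. For $f\in L^2(U)$, the equation $Lu=f$ has a unique solution in $H_0^1(U)$, and it belongs to $H^2(U)$. If $f$ is Lipschitz, then $u\in C^2(\bar U)$.*

The comparison principle for $L$ holds on any bounded open set, as is seen by testing with the positive part of a difference.

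## 3. New Results

We first prove estimates for regular integrands in which the constants $c,C$ do not appear. The rules of calculus follow by approximation. We then determine the limits of the addition rule and turn to optimization.

### *3.1. Estimates Independent of the Integrand*

In this subsection $F$ is regular and $U$ is a smooth convex domain of diameter at most $d$, with boundary $\Gamma$ and outer normal $\nu$. For $u\in H^2\cap H_0^1(U)$ we put

$$\sigma=\nabla F(\nabla u),\qquad f=Lu,\qquad A=\nabla^2F(\nabla u),\qquad S=|A^{1/2}\,\nabla^2u\,A^{1/2}|,$$

with the Frobenius norm. Since $\nabla\sigma=A\nabla^2u$, we have $S^2=\operatorname{tr}[(\nabla\sigma)^2]$.

**Lemma 3.1.** *Let $u\in C^\infty(\bar U)$ vanish on $\Gamma$, and put $\sigma^t=\nabla F(t\nabla u)$. With a dot denoting the derivative in $t$,*

$$J:=\int_\Gamma\int_0^1|\sigma^t|\,|\dot\sigma^t\cdot\nu|\,dt\le\frac d2\,\|f\|_2^2.$$

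*Proof. Step 1.* Let $w\in C^2(\bar U)$ vanish on $\Gamma$ and satisfy $|Lw|\le M$, where $M>0$. We claim that

$$|\nabla F(t\nabla w)|\le Md\quad\text{on }\Gamma,\qquad0\le t\le1.\tag{3.1}$$

For a unit vector $e$, let $F_e(r)=F(re)$. Its conjugate $F_e^*$ is smooth, increases from $0$ to $+\infty$ on $[0,\infty)$, and satisfies $F_e^*(\tau)\le F^*(\tau e)$. Put

$$\alpha=\min_{|z|=Md}F^*(z)>0,\qquad v_{e,a}(x)=\frac1M\Big[\alpha-F_e^*\big(M(a-e\cdot x)\big)\Big].$$

The field $\nabla F(\nabla v_{e,a})$ depends only on $e\cdot x$, and its component along $e$ is $M(a-e\cdot x)$. Hence $Lv_{e,a}=M$.

First choose $e$ with $F^*(Md\,e)=\alpha$, and $a=\max_{\bar U}e\cdot x$. Then $0\le v_{e,a}\le\alpha/M$ on $\bar U$. By comparison, $w\le\alpha/M$.

Next fix $x_0\in\Gamma$ and choose $e=-\nu(x_0)$. Let $\tau>0$ satisfy $F_e^*(\tau)=\alpha$, and put $a=e\cdot x_0+\tau/M$. Since $U$ is convex, $v_{e,a}\ge0$ on $\bar U\cap\{e\cdot x\le a\}$. Moreover $v_{e,a}=\alpha/M$ on $\{e\cdot x=a\}$. Comparison gives $w\le v_{e,a}$ in $U\cap\{e\cdot x<a\}$, and both functions vanish at $x_0$.

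Write $\nabla w(x_0)=re$ and suppose $r\ge0$. Comparing normal derivatives gives $F_e'(r)\le\tau$. Thus, for $0\le t\le1$,

$$F^*(\nabla F(tre))=trF_e'(tr)-F_e(tr)=F_e^*(F_e'(tr))\le\alpha.$$

As $F^*(z)>\alpha$ for $|z|>Md$, this proves (3.1). If $r<0$, apply the same argument to $-w$ and the integrand $F(-\xi)$.

*Step 2.* Let $w$ solve $Lw=f_M:=\max(-M,\min(f,M))$, and let $z$ solve $Lz=\max(f,f_M)$, both with zero boundary data. They belong to $C^2(\bar U)$, and $z\ge u,w$.

At each point of $\Gamma$ the function $N(r)=\nabla F(r\nu)\cdot\nu$ is increasing. Therefore $N(\partial_\nu z)$ is at most $N(\partial_\nu u)$ and at most $N(\partial_\nu w)$. The divergence theorem gives

$$\int_\Gamma|N(\partial_\nu u)-N(\partial_\nu w)|\le\int_U(2Lz-Lu-Lw)=\int_U(|f|-M)_+.$$

By (3.1), if $|\sigma^t|>Md$, then $t\partial_\nu u$ does not lie between $0$ and $\partial_\nu w$. It therefore lies between $\partial_\nu w$ and $\partial_\nu u$. Since $\sigma^t\cdot\nu=N(t\partial_\nu u)$ is monotone in $t$,

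$$\int_\Gamma\int_0^1 1_{\{|\sigma^t|>Md\}}\,|\dot\sigma^t\cdot\nu|\,dt\le\int_U(|f|-M)_+.$$

Integration over $M\in(0,\infty)$ proves the lemma. □

**Lemma 3.2.** *For every $u\in H^2\cap H_0^1(U)$,*

$$\|S\|_2\le\|f\|_2,\qquad\|\sigma\|_2\le3d\,\|f\|_2.$$

*Proof.* By density we may assume $u\in C^\infty(\bar U)$. Let $V=\sigma\operatorname{div}\sigma-(\sigma\cdot\nabla)\sigma$, so that $\operatorname{div}V=f^2-S^2$. For a smooth weight $\phi\ge0$,

$$\operatorname{div}[\phi V+(\sigma\cdot\nabla\phi)\sigma]=\phi(f^2-S^2)-2f\,\sigma\cdot\nabla\phi+\nabla^2\phi\,\sigma\cdot\sigma.\tag{3.2}$$

The operators $T_{ij}=\nu_i\partial_j-\nu_j\partial_i$ are tangential to $\Gamma$, and $\int_\Gamma T_{ij}\psi=0$ for smooth $\psi$. Summing over repeated indices, we have $V\cdot\nu=\sigma_iT_{ij}\sigma_j$. The integral of (3.2) over $U$ therefore equals $B(1)$, where

$$B(t)=\int_\Gamma\big[\phi\,\sigma_i^tT_{ij}\sigma_j^t+(\sigma^t\cdot\nu)(\sigma^t\cdot\nabla\phi)\big],\qquad B(0)=0.$$

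Integration by parts on $\Gamma$ gives

$$\int_\Gamma\phi\,\sigma_i^tT_{ij}\dot\sigma_j^t=\int_\Gamma\big[\phi\,\dot\sigma_i^tT_{ij}\sigma_j^t-(\sigma^t\cdot\nu)(\dot\sigma^t\cdot\nabla\phi)+(\dot\sigma^t\cdot\nu)(\sigma^t\cdot\nabla\phi)\big].$$

Consequently

$$B'(t)=2\int_\Gamma\big[\phi\,\dot\sigma_i^tT_{ij}\sigma_j^t+(\dot\sigma^t\cdot\nu)(\sigma^t\cdot\nabla\phi)\big].$$

On $\Gamma$ write $\nabla u=s\nu$ and $P=\nabla^2F(ts\nu)$. Then

$$\dot\sigma^t=sP\nu,\qquad T_{ij}\sigma_j^t=t(P\nu)_jT_{ij}s+tsP_{jk}T_{ij}\nu_k.$$

By antisymmetry, $(P\nu)_i(P\nu)_jT_{ij}s=0$. Also $T_{ij}\nu_k=\nu_iW_{jk}-\nu_jW_{ik}$, where $W=\sum_a\kappa_a\,\tau_a\otimes\tau_a$ is the shape operator, with principal curvatures $\kappa_a\ge0$ and principal directions $\tau_a$. The Cauchy–Schwarz inequality now yields

$$\dot\sigma_i^tT_{ij}\sigma_j^t=ts^2\sum_a\kappa_a\big[(P\nu\cdot\nu)(P\tau_a\cdot\tau_a)-(P\nu\cdot\tau_a)^2\big]\ge0.$$

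Hence $B(1)\ge-2\|\nabla\phi\|_\infty J$.

Taking $\phi=1$ proves the first estimate. For the second, take $\phi=(d^2-|x-x_0|^2)/2$ with $x_0\in U$. By Lemma 3.1,

$$\|\sigma\|_2^2\le\tfrac32d^2\|f\|_2^2+2d\,\|f\|_2\|\sigma\|_2,$$

and so $\|\sigma\|_2\le3d\|f\|_2$. □

From now on $C_q=8/(q-1)$.

**Theorem 3.3** (Calderón–Zygmund Inequality without Ellipticity Constants). *Let $F$ be regular, let $U$ be smooth and convex with diameter at most $d$, and let $1<q\le2$. For every $u\in H^2\cap H_0^1(U)$,*

$$\|S\|_q\le C_q\|f\|_q,\qquad\|\sigma\|_q\le3d\,C_q\|f\|_q.\tag{3.3}$$

*If $F=F_1+\dots+F_N$ with each $F_i$ regular, and $f_i=-\operatorname{div}\nabla F_i(\nabla u)$, then*

$$\Big\|\sum_i|f_i|\Big\|_q\le\sqrt n\,C_q\|f\|_q.\tag{3.4}$$

*Proof.* For (3.3) we may assume $q<2$. Let $Q(u)$ denote either $S$ or $|\sigma|/(3d)$. Given $\lambda>0$, let $v$ minimize

$$\int_U\big[F(\nabla v)+\lambda|v-u|\big]$$

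over $H_0^1(U)$. Then $|Lv|\le\lambda$, and $Lv=-\lambda\operatorname{sign}(v-u)$ on $E=\{v\ne u\}$. By Theorem 2.3, $v\in H^2$.

Test $Lv-Lu$ with $\max(-1,\min((v-u)/\varepsilon,1))$. The result is nonnegative because $\nabla F$ is monotone. Letting $\varepsilon\to0$ gives $\lambda|E|\le\int_E|f|$, and hence

$$\lambda|E|\le2\int_{\{|f|>\lambda/2\}}|f|.$$

Almost everywhere outside $E$, the first and second derivatives of $u$ and $v$ agree. There $Q(u)=Q(v)$ and $|f|=|Lv|\le\lambda$. Applying Lemma 3.2 to $v$, we obtain

$$\begin{aligned}\int\min(Q(u),\lambda)^2&\le\lambda^2|E|+\int|Lv|^2\\&\le4\lambda\int_{\{|f|>\lambda/2\}}|f|+\int_{\{|f|\le\lambda\}}f^2.\end{aligned}$$

Multiply by $\lambda^{q-3}$ and integrate over $(0,\infty)$:

$$\frac{2}{q(2-q)}\|Q(u)\|_q^q\le\Big(\frac{2^{q+1}}{q-1}+\frac1{2-q}\Big)\|f\|_q^q.$$

Thus $\|Q(u)\|_q^q\le C_q\|f\|_q^q$, which implies (3.3).

For (3.4), put $X=A^{1/2}\nabla^2u\,A^{1/2}$ and $P_i=A^{-1/2}\nabla^2F_i(\nabla u)A^{-1/2}$. Then $P_i\ge0$, $\sum P_i=I$ and $f_i=-\operatorname{tr}(P_iX)$. Writing $X_\pm$ for the positive and negative parts of $X$, we get

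$$\sum_i|f_i|\le\sum_i\operatorname{tr}\big(P_i(X_++X_-)\big)=\operatorname{tr}(X_++X_-)\le\sqrt n\,S.\qquad\square$$

If the ratio of the eigenvalues of $\nabla^2F$ is at most $K$, then $|\nabla\sigma|\le\sqrt K\,S$. In that case (3.3) bounds the whole gradient of the flux in $L^q$.

### *3.2. The Addition and Chain Rules*

We prove a dual statement first.

**Theorem 3.4** (Exact Duality). *Let $\Omega$ be bounded and convex, let $2\le p<\infty$, and let $F=F_1+\dots+F_N$ be a sum of arbitrary integrands. For every $f\in L^q$ with $I_F^*(f)<\infty$ there are fluxes $\sigma_i$ such that, with $f_i=-\operatorname{div}\sigma_i$,*

$$\sum_if_i=f,\qquad\sum_i\int_\Omega F_i^*(\sigma_i)=I_F^*(f),\tag{3.5}$$

*and*

$$\begin{gathered}\Big\|\sum_i|f_i|\Big\|_q\le\sqrt n\,C_q\|f\|_q,\qquad\Big\|\sum_i\sigma_i\Big\|_q\le3d\,C_q\|f\|_q,\\\|\sigma_i\|_q\le3d\sqrt n\,C_q^2\|f\|_q.\end{gathered}\tag{3.6}$$

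*Proof. Step 1: regularization.* For $j\ge1$ define

$$H_i^j(\xi)=\inf_\eta\{F_i(\eta)+j|\xi-\eta|\},\qquad G_i^j=(H_i^j-1/j)_+,$$

$$F_i^j=\rho_{1/j^2}*G_i^j+|\xi|^2/j.$$

The integrands $G_i^j$ increase to $F_i$. Since $H_i^j$ is $j$-Lipschitz, we have $G_i^j\le\rho_{1/j^2}*G_i^j\le H_i^j$. Thus $F_i^j$ is a regular integrand, and

$$G_i^j\le F_i^j\le F_i+|\xi|^2/j.\tag{3.7}$$

Write $F^j=\sum_iF_i^j$ and $G^j=\sum_iG_i^j$. Let $U_j$ be smooth convex domains increasing to $\Omega$. Let $g_j$ be $f$ truncated at the levels $\pm j$ and set to zero outside $U_j$. Then $g_j\to f$ in $L^q$.

*Step 2: approximate problems.* Fix $\varepsilon>0$, and let $u_j$ minimize

$$\int_{U_j}\Big[F^j(\nabla v)+\frac\varepsilon p|v|^p-g_jv\Big]$$

over $H_0^1(U_j)\cap L^p$. Truncation at the levels $\pm(j/\varepsilon)^{1/(p-1)}$ does not increase this strictly convex functional, so $u_j$ is bounded. Hence

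$$-\operatorname{div}\nabla F^j(\nabla u_j)=h_j:=g_j-\varepsilon|u_j|^{p-2}u_j\in L^\infty(U_j),$$

and $u_j\in H^2(U_j)$.

Put $\sigma_i^j=\nabla F_i^j(\nabla u_j)$ and $f_i^j=-\operatorname{div}\sigma_i^j$ in $U_j$, and extend both by zero. Testing the equation with $u_j$ gives

$$\sum_i\int(F_i^j)^*(\sigma_i^j)+\varepsilon\|u_j\|_p^p=\langle g_j,u_j\rangle-\int F^j(\nabla u_j)=:R_j.\tag{3.8}$$

In particular $u_j$ is bounded in $L^p$. Along a subsequence it converges weakly to some $w$. For fixed $l$, (3.7) and Lemma 1.1 give

$$\liminf_j\int F^j(\nabla u_j)\ge I_{G^l}(w).$$

The right side increases to $I_F(w)$ as $l\to\infty$, by (1.1) and monotone convergence. Along this subsequence, therefore,

$$\limsup_jR_j\le\langle f,w\rangle-I_F(w)\le I_F^*(f).$$

*Step 3: passage to the limit.* For $\varepsilon=1/k$, choose $j=j_k\ge k$ with $R_j\le I_F^*(f)+1/k$. By (3.8),

$$\|h_j-g_j\|_q^q=\varepsilon^q\|u_j\|_p^p\le\varepsilon^{q-1}\big(I_F^*(f)+1\big)\to0.$$

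Thus $h_j\to f$ in $L^q$ along this sequence.

Apply Theorem 3.3 to $F^j$, and then to each $F_i^j$. It shows that $f_i^j$ and $\sigma_i^j$ are bounded in $L^q$. Their weak limits along a subsequence satisfy $f_i=-\operatorname{div}\sigma_i$ in $\Omega$, $\sum f_i=f$, and (3.6).

For a simple function $\xi:\Omega\to\operatorname{dom}F_i$, (3.7) gives

$$\liminf\int(F_i^j)^*(\sigma_i^j)\ge\int_\Omega\big[\sigma_i\cdot\xi-F_i(\xi)\big].$$

The supremum of the right side over such $\xi$ is $\int F_i^*(\sigma_i)$. Indeed, $F_i^*$ is the supremum of countably many of the affine functions $z\cdot\xi-F_i(\xi)$, including the zero function, and monotone convergence applies.

By (3.8) we conclude that $\sum_i\int F_i^*(\sigma_i)\le I_F^*(f)$. The reverse inequality follows by summing (1.2) over $i$. □

**Theorem 3.5** (Addition and Chain Rules). *Let $\Omega$ be bounded and convex and let $2\le p<\infty$. For all integrands $F,F_1,\dots,F_N$ and every $u\in L^p(\Omega)$,*

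$$\partial\Big(\sum_iI_{F_i}\Big)(u)=\sum_i\partial I_{F_i}(u),\qquad\partial I_F(u)=-\operatorname{div}\Sigma_F(u).$$

*More precisely, every subgradient $f$ of the sum has the form $f=-\sum_i\operatorname{div}\sigma_i$, with $\sigma_i\in\Sigma_{F_i}(u)$ satisfying (3.6). If $u\in W_0^{1,1}$, then $\sigma_i\in\partial F_i(\nabla u)$ a.e.*

*Proof.* Let $G=\sum F_i$ and $f\in\partial I_G(u)$. Then $I_G(u)+I_G^*(f)=\langle f,u\rangle$. With the fluxes of Theorem 3.4 this becomes

$$\sum_i\Big[I_{F_i}(u)+\int F_i^*(\sigma_i)-\langle f_i,u\rangle\Big]=0.$$

Each bracket is nonnegative by (1.2), so each vanishes. Hence $\sigma_i\in\Sigma_{F_i}(u)$, and Lemma 1.2 gives $f_i\in\partial I_{F_i}(u)$ and the pointwise inclusion. The opposite inclusion in the addition rule always holds. The chain rule follows from the case $N=1$ and Lemma 1.2. □

### *3.3. The Limits of the Addition Rule*

In both of the following situations the rule fails even if the sum of the subdifferentials is replaced by its closure.

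**Theorem 3.6** (The Exponent). *Let $\Omega$ be bounded and convex and let $1\le p<2$. There are strongly convex $C^1$ integrands $F_\pm$ and a function $u\in C_c^1(\Omega)$ such that $\partial(I_{F_+}+I_{F_-})(u)$ contains a bounded function, whereas $\partial I_{F_+}(u)$ is empty.*

*Proof.* Write $x=(x_1,x')$ and $\xi_0=-e_1$. Choose two smooth, nonnegative, compactly supported functions as follows.

- The function $\gamma(x')$ has $\gamma(0)=1$ and $\nabla^2\gamma(0)=-I$, and the origin is its only critical point in $\{\gamma>0\}$.
- The function $\beta(x_1)$ has $\beta'=-1$ at exactly two points $t_\pm$, and $\beta''(t_\pm)=\pm\beta(t_\pm)$.

For $u_0=\beta\gamma$, the equation $\nabla u_0=\xi_0$ has exactly the solutions $x_\pm=(t_\pm,0)$. The Hessians there are

$$c_+\operatorname{diag}(1,-1,\dots,-1)\quad\text{and}\quad-c_-I,\qquad c_\pm>0.$$

A $C^2$-small modification makes $u_0$ quadratic near these two points without creating other solutions. After a translation and a rescaling $u_0\mapsto\delta u_0(\cdot/\delta)$, we may assume $u_0\in C_c^\infty(\Omega)$. For small $r_0<1/2$, the set $\{|\nabla u_0-\xi_0|\le2r_0\}$ consists of two balls on which $u_0$ is quadratic.

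Put $\eta=\xi-\xi_0$, and let $(r,\theta)$ be polar coordinates for $(\eta_1,\eta_2)$. Let $\chi\ge0$ be a smooth cutoff supported in $\{|\eta|<r_0\}$ and equal to one near $\eta=0$. Since $q>2$, we can choose $\alpha\in(0,1)$ with $(1-\alpha)q\ge2$. Define

$$F_\pm(\xi)=M|\xi|^2+\chi(\eta)\Big[|\eta_1+\eta_2|^{1+\alpha}+|\eta_1-\eta_2|^{1+\alpha}\pm\kappa\,r^{1+\alpha}\Big].$$

In the variables $(\eta_1,\eta_2)$, the sum of the first two terms in the bracket has Hessian at least $c\,r^{\alpha-1}I$. The bracket is therefore convex for small $\kappa>0$. It is also $C^1$, so the terms of the Hessian containing derivatives of $\chi$ are bounded. For large $M$, both $F_\pm$ are strongly convex integrands. Let $F=F_++F_-$.

In the ball around $x_-$, replace $u_0$ by

$$-\frac1{4Mc_-}F^*(4M\nabla u_0)+\text{constant}.$$

This function has gradient $\nabla F^*(4M\nabla u_0)$, which equals $\nabla u_0$ on the annulus $r_0<|\nabla u_0-\xi_0|<2r_0$. A suitable constant thus produces $u\in C_c^1(\Omega)$. Outside the ball around $x_+$ we have $\nabla F(\nabla u)=4M\nabla u_0$, which is smooth.

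In the ball around $x_+$, the divergence of $\nabla F_\pm(\nabla u)$ is $c_+(\partial_{11}-\partial_{22}-\dots-\partial_{nn})F_\pm$, evaluated at $\nabla u$. This operator annihilates the first two terms of the bracket. Hence

$$\operatorname{div}\nabla F_\pm(\nabla u)=\text{a bounded function}\ \pm\ c_+\kappa(\alpha^2-1)\,\chi\,r^{\alpha-1}\cos2\theta.$$

It follows that $f=-\operatorname{div}\nabla F(\nabla u)$ is bounded, and $f\in\partial I_F(u)$ by Lemma 1.2. Variations in $C_c^\infty$ show that any element of $\partial I_{F_+}(u)$ must equal $-\operatorname{div}\nabla F_+(\nabla u)$. This function is not in $L^q$. □

**Theorem 3.7** (The Domain). *Let $\Omega$ be bounded, connected, equal to the interior of its closure, and not convex. There are integrands $F_1,F_2$, both indicators of half-spaces, and a bounded function $u$ such that, for every $1\le p<\infty$,*

$$\partial(I_{F_1}+I_{F_2})(u)\ne\overline{\partial I_{F_1}(u)+\partial I_{F_2}(u)}.$$

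*Proof.* There are points $a,b,c$ with $[c,a]\cup[c,b]\subset\Omega$ and $[a,b]\not\subset\Omega$. Otherwise every polygonal path in $\Omega$ could be shortened to a segment. After prolonging the two segments slightly and making a small translation, we may assume that the relative interior of the triangle contains a point outside $\bar\Omega$. Choose affine coordinates with $c=0$, $a=e_1$, $b=e_2$. Write $x=(y,x')$ with $y\in\mathbb R^2$; the variable $x'$ is absent if $n=2$.

Let $Z(x')$ be the support of planar Lebesgue measure restricted to $\{y\in(0,\infty)^2:(y,x')\notin\Omega\}$. Put

$$\ell(s,x')=\min_{y\in Z(x')}(y_1+sy_2).$$

There is $\delta>0$ with the following properties. The $2\delta$-neighborhood of the two segments lies in $\Omega$. If $|x'|<\delta$ and $|s-1|<\delta$, then $\ell<\min(1,s)$, and consequently every minimizer $z$ has $z_1,z_2>\delta$.

The function $\ell$ is concave in $s$ and measurable in $x'$. Where it is differentiable in $s$, the minimizer is unique. By Fubini's theorem we can fix $s$ in this range so that the minimizer $z(x')$ is unique for a.e. $x'$ with $|x'|<\delta$.

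Let $F_1,F_2$ be the indicators of $\{\xi_1\ge-1\}$ and $\{\xi_2\ge-s\}$. Then $I_{F_1},I_{F_2}$ are the indicators of

$$K_1=\{v:\partial_1v\ge-1\},\qquad K_2=\{v:\partial_2v\ge-s\},$$

with derivatives taken in distributions on $\mathbb R^n$. Define

$$u=(\ell-y_1-sy_2)_+\quad\text{for }y_1,y_2>0,\ |x'|<\delta,$$

and $u=0$ elsewhere. This function vanishes a.e. outside $\Omega$ and belongs to $K_1\cap K_2$.

If $v\in K_1\cap K_2$, then $v+y_1+sy_2$ is essentially nondecreasing in $y_1$ and $y_2$. Every planar neighborhood of $z(x')$ contains a set of positive measure on which $v(\cdot,x')$ vanishes. Hence $v\le u$ a.e. on $R=(0,\delta)^2\times\{|x'|<\delta\}$. Therefore

$$1_R\in\partial(I_{F_1}+I_{F_2})(u).$$

For $t>0$, consider the lines parallel to $e_1$ which meet $\{u>0\}$ and on which almost all of the segment $0<y_1<\ell+t-sy_2$ lies in $\Omega$. On these lines replace $\ell$ by $\ell+t$ in the definition of $u$. The resulting function $u_t$ belongs to $K_1$.

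For a.e. $x'$, the closed triangle supporting $u(\cdot,x')$ meets the closed set $Z(x')$ only at $z(x')$. Thus almost every line meeting $\{u>0\}$ is selected once $t$ is small enough. It follows that $(u_t-u)/t\to w:=1_{\{u>0\}}$ boundedly and a.e.

Consequently $\langle f_1,w\rangle\le0$ for every $f_1\in\partial I_{F_1}(u)$. Using lines parallel to $e_2$ gives the same inequality for $\partial I_{F_2}(u)$. Since $\langle1_R,w\rangle=|R|>0$, the function $1_R$ is not in the closure of the sum. □

Together with Theorem 3.5, this shows that the addition rule characterizes convex domains among the bounded domains which are interiors of their closures.

### *3.4. The Product Rule and Applications to Convex Optimization*

Here $\Omega$ is again bounded and convex, and $1<q\le2$.

**Corollary 3.8** (Product Rule). *Let $m,k$ be as in Theorem 2.2, with $m\ge0$ and $m(k(0))=0$. If $u\in W_0^{1,1}\cap L^p$, every $\sigma\in\Sigma_{m\circ k}(u)$ has a measurable factorization*

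$$\sigma=\lambda\zeta,\qquad\lambda\in\partial m(k(\nabla u)),\quad\zeta\in\partial k(\nabla u)\quad\text{a.e.}$$

*Hence every $f\in\partial I_{m\circ k}(u)$ equals $-\operatorname{div}(\lambda\zeta)$ for such a pair, with $\lambda\zeta\in L^q$.*

*Proof.* By Lemma 1.2 and Theorem 2.2, admissible pairs $(\lambda,\zeta)$ exist at almost every point. The set of these pairs depends on $(\nabla u,\sigma)$ through a multifunction with closed graph. It therefore has a measurable selection [28, Chapter 14]. The last statement follows from Theorem 3.5. □

Let $F_0$ be an arbitrary integrand, and let $g_1,\dots,g_N:\mathbb R^n\to\mathbb R$ be convex. We consider the problem

$$\min\Big\{\int_\Omega[F_0(\nabla v)-fv]\ :\ v\in W_0^{1,1}(\Omega),\ g_i(\nabla v)\le0\text{ a.e.},\ i=1,\dots,N\Big\}.\tag{3.9}$$

For $n=2$ this includes elastoplastic torsion with anisotropic nonlinear elasticity and several yield modes.

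**Theorem 3.9** (Kuhn–Tucker Multipliers). *Let $\Omega$ be bounded and convex and let $f\in L^q$, $1<q\le2$. Suppose that $g_i(0)<0$ for every $i$, and that $\bigcap_i\{g_i\le0\}\subseteq\{|\xi|\le R\}$.*

*A feasible $u$ solves (3.9) if and only if there are $\sigma_0\in L^q$, $\lambda_i\in L^q$ and $\zeta_i\in L^\infty$ such that, a.e.,*

$$\sigma_0\in\partial F_0(\nabla u),\qquad\zeta_i\in\partial g_i(\nabla u),\qquad\lambda_i\ge0,\qquad\lambda_ig_i(\nabla u)=0,$$

*and*

$$-\operatorname{div}\sigma_0-\sum_i\operatorname{div}(\lambda_i\zeta_i)=f,$$

*with each divergence in $L^q$. The multipliers can be chosen so that*

$$\|\lambda_i\|_q\le\frac{3d\sqrt n\,C_q^2R}{|g_i(0)|}\,\|f\|_q.$$

*Proof.* Let $m$ be the indicator of $(-\infty,0]$ and put $F_i=m\circ g_i$. Every function in the domain of $\sum_{i=0}^NI_{F_i}$ is Lipschitz on $\mathbb R^n$ and vanishes outside $\Omega$. Thus $u$ solves (3.9) exactly when $f$ is a subgradient of this sum at $u$.

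Theorem 3.5 and Corollary 3.8 provide $\sigma_0$ and $\sigma_i=\lambda_i\zeta_i$ with the stated pointwise relations. The fields $\zeta_i$ are bounded because $\nabla u$ is bounded. Where $\lambda_i>0$ we have $g_i(\nabla u)=0$, and hence $\zeta_i\cdot\nabla u\ge|g_i(0)|$. Therefore $|g_i(0)|\lambda_i\le R|\sigma_i|$, and (3.6) gives the estimate.

Sufficiency follows from Lemma 1.2. □

**Examples.** (a) Let $F_1=|\xi|^r/r$ with $r>1$, and let $F_2$ be any integrand. If $u\in L^p$ minimizes $I_{F_1}+I_{F_2}-\langle f,\cdot\rangle$, then $u\in W_0^{1,r}$, and Theorem 3.5 gives

$$\|\operatorname{div}(|\nabla u|^{r-2}\nabla u)\|_q\le\sqrt n\,C_q\|f\|_q.$$

The constant depends neither on $r$ nor on $F_2$. The choice $F_2=|\xi|$ describes the flow of Bingham and Herschel–Bulkley fluids in a pipe.

(b) Let $F=1-\sqrt{1-|\xi|^2}$ for $|\xi|\le1$, and $F=+\infty$ otherwise. This is the Born–Infeld integrand. Whether minimizers solve the Euler equation has been studied for bounded charges in [6] and for more singular charges in [12].

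Here $\partial F(\xi)$ is empty when $|\xi|=1$. Theorem 3.5 therefore gives the following conclusion in every dimension, on a bounded convex domain with zero boundary data. For every $f\in L^q$, $1<q\le2$, the minimizer satisfies $|\nabla u|<1$ a.e., and

$$-\operatorname{div}\frac{\nabla u}{\sqrt{1-|\nabla u|^2}}=f,\qquad\Big\|\frac{\nabla u}{\sqrt{1-|\nabla u|^2}}\Big\|_q\le3d\,C_q\|f\|_q.$$

## 4. Conclusions

For the functionals (1.1) on a bounded convex domain, the addition and chain rules hold in $L^p$, $2\le p<\infty$, with no closure and no condition to be checked at the solution. The convexity of the domain takes the place of a qualification condition. Combined with the product rule, these results give plastic multipliers as functions, with bounds independent of the elastic law.

The restrictions on the domain and on the exponent have been shown to be necessary for the addition rule. We have not shown that they are necessary for the chain rule, and in particular we do not know whether the flux estimate in (3.3) persists for $q>2$. Vector-valued unknowns, nonzero boundary data and integrands depending on position are not covered.
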